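# A SHORT CONVERGENCE PROOF FOR THE INNER/OUTER PAGERANK ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Gray, Greif and Lau for the inner/outer PageRank iteration, with damping factors $0\le\beta\le\alpha$ and $0<\alpha<1$. The error equation is left in implicit form, and one application of the triangle inequality serves for both exact and inexact solves. For exact solves we recover the spectral radius $(\alpha-\beta)/(1-\beta)$. If each inner residual is at most $\eta$ times the preceding outer step in the 1-norm, we recover the original geometric error bound, and its rate is less than one precisely when $\eta<(1-\alpha)/2$. The argument also shows that, in exact arithmetic, the inner Richardson iteration counts never increase, provided that a fixed absolute 1-norm tolerance is used and each solve takes at least one step.

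**Key words.** PageRank, inner/outer iterations, stationary method, inexact solves, convergence

**AMS subject classifications.** 65F10, 65F15, 65C40

## 1. Introduction.

PageRank [11] scores Web pages by the long-run behavior of a random surfer, who follows a link with probability $\alpha$ and otherwise restarts. The power method for computing these scores can be slow when the damping factor $\alpha$ is near 1. Gray, Greif and Lau [7] proposed solving instead a sequence of problems with a smaller damping factor $\beta$, each of them only approximately.

Their main theoretical result has two parts. The first gives the spectral radius of the outer iteration when the inner solves are exact [7, Proposition 3.1]. The second gives a geometric error bound for inexact solves, and a range of inner tolerances that ensures convergence [7, (3.10)–(3.11)].

In this paper we prove both parts together, with the same hypotheses and rates. We take norms in the error equation without first solving for the new error, so no matrix inverse has to be estimated. We then scale the errors by the claimed rate. Each scaled error is at most an average of the preceding two, so no recurrence has to be solved. As a by-product, we prove the monotonicity of the inner iteration counts, which is observed but left unproved in [7, Section 3.2 and Table 4.2].

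Section 2 fixes the notation and reviews earlier proofs. Section 3 contains the new proof and compares it with them. Section 4 gives examples, and Section 5 concludes.

## 2. The PageRank linear system.

Let $P$ be an $n\times n$ nonnegative matrix whose rows sum to 1, let $v$ be a probability vector, and let $0<\alpha<1$. With $\tilde v=(1-\alpha)v$, the PageRank vector is the solution of

$$x=\alpha P^Tx+\tilde v. \tag{2.1}$$

We write $\|\cdot\|$ for the 1-norm and its induced matrix norm, $\rho(\cdot)$ for the spectral radius, and $\mathbf 1$ for the vector of ones. Arithmetic is exact throughout. Only two properties of $P$ are needed:

$$\|P^Tz\|\le\|z\|,\qquad \mathbf 1^TP^Tz=\mathbf 1^Tz\qquad\text{for all } z. \tag{2.2}$$

The first holds because $\sum_j|\sum_iP_{ij}z_i|\le\sum_i|z_i|\sum_jP_{ij}$, and the second restates the row sums. For $0\le c<1$, the equation $z=cP^Tz$ gives $\|z\|\le c\|z\|$ and hence $z=0$. Thus $I-cP^T$ is nonsingular, and (2.1) and the systems below have unique solutions.

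Several convergence analyses are available. In [7], exact solves are treated by the theory of regular splittings and by mapping each eigenvalue of $P^T$ to one of the iteration matrix. The eigenvalue calculation remains in use for later variants of the method; see [10, Theorem 1]. Inexact solves are treated in [7] by computing two matrix norms with the help of [8], and then solving a three-term recurrence, in the manner of Elman and Golub [3]. The journal version, by Gleich, Gray, Greif and Lau [5], gives 1-norm contraction factors for exact solves and for a prescribed number of inner Richardson steps. The factor for exact solves also arises in the $\lambda$-policy iteration of Bertsekas and Ioffe [1], with $\lambda=\beta/\alpha$. A brief derivation from the norm of the inverse is given in [2, Lemma 4].

Neither of our two devices is new in itself. Absorbing an implicit term into the left-hand side is the usual way to compare fixed points of contractions, and Gleich, Lim and Yu [6] use it for a multilinear inner/outer iteration with exact solves. Comparison with a geometric sequence is standard for discrete Halanay inequalities; see [9]. Our contribution is to show that these two steps replace the whole analysis of [7, Section 3.1]. None of the cited results is used in the proofs.

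## 3. Analysis of the inner/outer method.

Fix $0\le\beta\le\alpha$. From an arbitrary $x_0$, the outer iterates are defined by

$$(I-\beta P^T)x_{k+1}=(\alpha-\beta)P^Tx_k+\tilde v+\delta_k,\qquad k=0,1,\dots, \tag{3.1}$$

where $\delta_k$ is the residual left by the inner solver. Put $e_k=x_k-x$ and

$$T=(\alpha-\beta)(I-\beta P^T)^{-1}P^T,\qquad q=\frac{\alpha-\beta}{1-\beta}=1-\frac{1-\alpha}{1-\beta}.$$

Thus $T$ is the iteration matrix for exact solves. The number $q$ lies in $[0,1)$ and decreases strictly as $\beta$ increases.

### 3.1. The outer iterations.

For $\eta>0$, define $\xi>0$ by

$$\frac{\alpha-\beta+\eta}{\xi}+\frac{\eta}{\xi^2}=1-\beta. \tag{3.2}$$

The left-hand side decreases strictly from $\infty$ to $0$, so there is exactly one such $\xi$. The main result is the following.

**PROPOSITION 3.1.** *Let $0<\alpha<1$ and $0\le\beta\le\alpha$.*

(a) *We have $\rho(T)=\|T\|=q<1$. Hence, with exact solves, (3.1) converges from every $x_0$, and its convergence factor decreases as $\beta$ approaches $\alpha$.*

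(b) *Let $\eta>0$, and suppose that*

$$\|\delta_k\|\le\eta\|x_k-x_{k-1}\|\qquad\text{for all }k\ge1. \tag{3.3}$$

*Then $\|e_k\|\le\vartheta\xi^k$ for all $k\ge0$, where $\vartheta=\max\{\|e_0\|,\|e_1\|/\xi\}$. Moreover, $\xi<1$ if and only if $\eta<(1-\alpha)/2$.*

*Proof.* Subtracting (2.1) from (3.1) gives

$$e_{k+1}=\beta P^Te_{k+1}+(\alpha-\beta)P^Te_k+\delta_k.$$

Take norms in this equation and, separately, sum its entries. By (2.2),

$$(1-\beta)\|e_{k+1}\|\le(\alpha-\beta)\|e_k\|+\|\delta_k\|, \tag{3.4}$$

$$(1-\beta)\mathbf 1^Te_{k+1}=(\alpha-\beta)\mathbf 1^Te_k+\mathbf 1^T\delta_k. \tag{3.5}$$

(a) If $\delta_0=0$ then $e_1=Te_0$. Since $e_0$ is arbitrary, (3.4) says that $\|T\|\le q$, and (3.5) says that $\mathbf 1^TT=q\mathbf 1^T$. So $q$ is an eigenvalue, and $q\le\rho(T)\le\|T\|\le q$.

(b) By (3.3), $\|\delta_k\|\le\eta\|e_k\|+\eta\|e_{k-1}\|$ for $k\ge1$. Insert this in (3.4), divide by $\xi^{k+1}$, and write $u_k=\|e_k\|/\xi^k$. By (3.2),

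$$(1-\beta)u_{k+1}\le\frac{\alpha-\beta+\eta}{\xi}\,u_k+\frac{\eta}{\xi^2}\,u_{k-1}\le(1-\beta)\max\{u_k,u_{k-1}\}.$$

Hence no $u_k$ exceeds $\max\{u_0,u_1\}=\vartheta$. Finally, the left-hand side of (3.2) is strictly decreasing, so $\xi<1$ if and only if its value $\alpha-\beta+2\eta$ at 1 is less than $1-\beta$. □

Part (a) contains [7, Proposition 3.1]. The next four observations, which are not part of the proof, confirm that the other conclusions of [7, Section 3.1] are recovered in full.

*The rate.* With $\sigma=\eta/(1-\beta)$, equation (3.2) reads $\xi^2=(q+\sigma)\xi+\sigma$. Thus $\xi$ is the number $\xi_+$ of [7, (3.10)]. That bound is first derived there for a general splitting $M-N$ and a general norm, with $T=M^{-1}N$, $q=\|T\|$ and $\sigma=\eta\|M^{-1}\|$. In this setting $e_{k+1}=Te_k+M^{-1}\delta_k$, and the same scaling gives

$$u_{k+1}\le\frac{q+\sigma}{\xi}u_k+\frac{\sigma}{\xi^2}u_{k-1}\le\max\{u_k,u_{k-1}\}.$$

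*The constant.* The estimate in [7] starts at $k=1$. Starting ours there gives the constant $\max\{\|e_1\|/\xi,\|e_2\|/\xi^2\}$. This is the least constant valid at both $k=1$ and $k=2$, so it is no larger than the one in [7, (3.10)].

*The tolerance.* The sufficient condition [7, (3.11)] is $0<\eta<\eta_0$, where

$$\eta_0=\sqrt{(\alpha-\beta)(1-\beta)}-(\alpha-\beta)<\frac{(\alpha-\beta)+(1-\beta)}2-(\alpha-\beta)=\frac{1-\alpha}2. \tag{3.6}$$

Here we have compared the geometric and arithmetic means of two unequal numbers. Our range is therefore strictly larger. The value $(1-\alpha)/2$ does appear in [7], but as an approximation obtained by discarding a term $\eta^2$.

*The auxiliary norms.* We did not need [7, Proposition 3.2], but it follows as well. Its formula for $\|T\|$ is in (a). Taking $e_0=0$ and $\delta_0$ arbitrary in (3.4) and (3.5) gives $\|(I-\beta P^T)^{-1}\|=1/(1-\beta)$ by the same argument as in (a).

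### 3.2. The inner iterations, and the switch to the power method.

Proposition 3.1 allows any inner solver. The algorithms in [7] use the Richardson iteration

$$y_0=x_k,\qquad y_{j+1}=\beta P^Ty_j+(\alpha-\beta)P^Tx_k+\tilde v, \tag{3.7}$$

and set $x_{k+1}=y_{j_k}$ for some $j_k$. We take norms just as before. For the 1-norm, the resulting bound is due to [5]. We state it for seminorms so that it applies to the stopping test too.

**PROPOSITION 3.2.** *Let $p$ be a seminorm with $p(P^Tz)\le p(z)$ for all $z$. Then*

$$p(y_j-x)\le\kappa_j\,p(e_k),\qquad\text{where }\kappa_0=1\text{ and }\kappa_j=q+(1-q)\beta^j\text{ for }j\ge1.$$

*In particular, $p(e_{k+1})\le\alpha\,p(e_k)$ whenever $j_k\ge1$.*

*Proof.* Subtract (2.1) from (3.7) and apply $p$ to get

$$p(y_{j+1}-x)\le\beta\,p(y_j-x)+(\alpha-\beta)\,p(e_k).$$

Since $\kappa_{j+1}=\beta\kappa_j+\alpha-\beta$, the bound follows by induction. For $j\ge1$ we have $\kappa_j\le\kappa_1=\alpha$. □

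Taking $p=\|\cdot\|$, we see that the method converges under every stopping rule that takes at least one inner step. The rule implemented in [7] differs from (3.3): it compares the inner residual $y_{j+1}-y_j$ with a fixed absolute tolerance. We call that tolerance $\varepsilon$, and apply the test after each step.

**PROPOSITION 3.3.** *Fix $\varepsilon>0$, and let $j_k$ be the least $j\ge1$ for which $\|y_{j+1}-y_j\|<\varepsilon$ in (3.7). Then every $j_k$ is finite, $j_0\ge j_1\ge j_2\ge\cdots$, and $j_k=1$ for all sufficiently large $k$.*

*Proof.* We have $y_1-y_0=-(I-\alpha P^T)e_k$, and each further step multiplies the difference by $\beta P^T$. The tested quantity is therefore $p_j(e_k)$, where

$$p_j(z)=\|(\beta P^T)^j(I-\alpha P^T)z\|.$$

It tends to zero as $j\to\infty$, so $j_k$ is finite. The matrix inside the norm commutes with $P^T$, so (2.2) gives $p_j(P^Tz)\le p_j(z)$. By Proposition 3.2,

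$$p_j(e_{k+1})\le\alpha\,p_j(e_k)\qquad\text{for every }j.$$

Taking $j=j_k$ shows that $j_{k+1}\le j_k$. Taking $j=1$ shows that $p_1(e_k)\to0$, so eventually $j_k=1$. □

A single inner step is the power step $x_{k+1}=\alpha P^Tx_k+\tilde v$. Once one solve stops after a single step, all later solves do too. Consequently, switching to the power method at that point, as in [7, Algorithm 2], leaves the sequence of iterates unchanged.

### 3.3. Comparison with earlier proofs.

Table 3.1 shows what replaces each step of the original argument.

| Task | In [7] | Here |
|---|---|---|
| Convergence with exact solves | M-matrices and regular splittings | (3.4) |
| Spectral radius | Map and bound every eigenvalue | (3.4) and (3.5) |
| Effect of the inner residual | A separate proposition on two matrix norms, using [8] and auxiliary PageRank problems | (3.4) |
| Geometric bound | Solve a recurrence, with two roots and two coefficients | An average is at most the maximum |
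| Admissible tolerances | Estimate a square root, then solve a quadratic inequality | Evaluate (3.2) at 1 |

TABLE 3.1. *Steps in the two proofs of the convergence theorem.*

The shortest earlier argument we know for the contraction in (a) bounds the norm of $(I-\beta P^T)^{-1}$ by its Neumann series; compare [2, Lemma 4]. That argument is already brief, and for (a) alone we save only the series. The larger saving is in the full theorem, because (b) now takes one further displayed line. The bound of [5] recalled in Proposition 3.2 is not a substitute for (b). It concerns Richardson steps only, whereas (b) covers all residuals satisfying (3.3).

## 4. Examples.

We first show that Proposition 3.1(b) is sharp when $\beta=0$. Take

$$P=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad v=x=\frac12\begin{pmatrix}1\\1\end{pmatrix},\qquad z=\begin{pmatrix}1\\-1\end{pmatrix},\qquad x_k=x+(-\xi)^kz.$$

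Since $P^Tz=-z$, this sequence satisfies (3.1) with $\delta_k=(\alpha-\xi)(-\xi)^kz$. Equation (3.2) becomes $\xi(\xi-\alpha)=\eta(\xi+1)$, so for $k\ge1$,

$$\|\delta_k\|=2\eta(\xi+1)\xi^{k-1}=\eta\|x_k-x_{k-1}\|.$$

Thus (3.3) holds, and $\|e_k\|=2\xi^k$ attains the bound. If $\eta\ge(1-\alpha)/2$, then $\xi\ge1$ and the sequence does not converge. Hence $(1-\alpha)/2$ is the best threshold valid for all $P$ and all $\beta\in[0,\alpha]$ at once. We do not claim that it is optimal for a fixed $\beta>0$.

Next take $\alpha=0.99$, so that our threshold is $0.005$ for every $\beta$. The value $\eta_0$ in (3.6) is about $0.00497$ at $\beta=0.5$, about $0.00414$ at $\beta=0.98$, and zero at $\beta=0.99$. The enlargement is thus appreciable only when $\beta$ is near $\alpha$.

The main experiments in [7] use $\beta=0.5$ and the absolute tolerance $\varepsilon=10^{-2}$, so they fall under Section 3.2. The inner counts reported in [7, Table 4.2] are $4,4,3,3,2,2,2,2,2,1,\dots$. By Proposition 3.3, the counts are nonincreasing for every stochastic matrix and every initial vector.

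## 5. Conclusions.

The convergence theorem for the inner/outer iteration follows from one implicit error equation. Taking its norm bounds the error for exact solves and for solves satisfying (3.3). Summing its entries identifies the spectral radius. The proof keeps the original rates and establishes convergence under (3.3) for all $\eta<(1-\alpha)/2$. The same estimate, applied to Richardson steps with a fixed absolute tolerance, shows that the inner iteration counts never increase.

These are worst-case statements. They do not by themselves explain the savings in matrix-vector products observed on Web graphs in [7].
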